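# A Memory Trichotomy for Risk-Sensitive and Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a policy needs to minimize a functional of the law of the discounted, possibly vector-valued, cost in a Markov decision process. Earlier work treats particular objectives, or classifies those that obey a Bellman recursion. We prove that for every monotone, lower semicontinuous and Lipschitz objective, the worst-case number of memory states needed for $\epsilon$-optimality is $1$, $\Theta(\log(1/\epsilon))$, or $\epsilon^{-\Theta(1)}$. No intermediate rate occurs, even with unlimited randomization, and we give an exact criterion for each class. Among weakly continuous objectives, the first class consists of the functions of the expected cost vector, which is a converse to the occupancy-measure formulation of reinforcement learning. For scalar costs we list all objectives that admit optimal randomized Markov policies. They are generated by the entropic risks and one further family, for which randomization is necessary.

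## 1 Introduction

In reinforcement learning (RL), an agent that minimizes expected discounted cost can act on its current state alone (Puterman, 1994). This fact determines the policy class over which most algorithms search. Applications that involve safety or several competing criteria call for other functionals of the cost distribution, and for these the current state may not be enough.

Three kinds of sufficient policy are known. If the objective is a function of the occupancy measure, stationary randomized policies suffice (Altman, 1999; Hazan et al., 2019). For entropic risk, it is enough to know the state and the time (Howard and Matheson, 1972; Jaquette, 1976; Chung and Sobel, 1987). The same holds for entropic value-at-risk (EVaR), which is an envelope of entropic risks (Hau et al., 2023). For conditional value-at-risk (CVaR) and general expected utilities, one adds the accumulated cost to the state (Bäuerle and Ott, 2011; Bäuerle and Rieder, 2014). Ávila Pires et al. (2025) extend this augmentation to vector costs.

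Less is known about necessity. Counterexamples show that specific objectives need history dependence (e.g., Mutti et al., 2022). The closest general results single out entropic risk through time consistency (Kupper and Schachermayer, 2009) or through the correctness of greedy distributional dynamic programming (Marthe et al., 2023). These theorems classify recursions and do not determine memory: EVaR fails both tests and still has optimal Markov policies. Marthe et al. (2025) search over entropic-optimal policies to approximate other objectives, which raises the question of when such policies are enough.

In this paper, we ask (1) which objectives admit stationary or Markov optimal policies when randomization is allowed, and (2) whether any other objective can be optimized with little memory, such as a few bits or polylogarithmically many states. We answer both questions for monotone objectives in any dimension. Specifically, we:

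- construct a local utility function for an objective that need not be convex, differentiable or continuous, and turn it into hard instances with four states and two actions (Sec. 4).
- prove that the memory requirement is $1$, $\Theta(\log(1/\epsilon))$ or $\epsilon^{-\Theta(1)}$ states, and that a weakly continuous objective has optimal stationary policies only if it is a function of the expected cost (Sec. 5.1).
- describe the classes explicitly for scalar costs, where randomization enlarges the Markov class beyond envelopes of entropic risks (Sec. 5.2).

## 2 Preliminaries

### 2.1 Discounted Markov Decision Processes and Controllers

Fix $\gamma\in(0,1)$ and $d\ge1$. A Markov decision process (MDP) has finitely many states and actions, an initial state $s_0$, and a kernel $p(\cdot|s,a)$ that generates a bounded cost $\ell\in\mathbb R^d$ and the next state. A policy $\pi$, which may be randomized and history dependent, has total cost
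$$X^\pi=\sum_{t\ge0}\gamma^t\ell_t .$$
A *Markov* policy draws $a_t$ from a distribution that depends only on $(t,s_t)$. A *mixture* of policies selects one of them at random before the run.

An *$m$-state controller* draws a seed $\omega$ once and keeps a memory state $z_t\in\{1,\dots,m\}$. It acts and updates by time-independent randomized rules
$$a_t\sim\pi_\omega(\cdot|z_t,s_t),\qquad z_{t+1}\sim\nu_\omega(\cdot|z_t,s_t,a_t,\ell_t,s_{t+1}).$$
The seed is not charged as memory. A clock is charged, because it must be stored in $z_t$.

### 2.2 Entropic Risk and Duality

We identify bounded random vectors with their laws. The laws on a closed cube $\Omega$ form a set $\mathcal P(\Omega)$ that is compact under weak convergence. We write $\langle f,W\rangle=\int f\,dW$, and $W\le_{\rm st}Z$ if some coupling has $W\le Z$ coordinatewise.

For scalar $Y$, the *entropic risk* is $K_\beta(Y)=\beta^{-1}\log\mathbb Ee^{\beta Y}$. At $\beta=-\infty,0,\infty$ it is the essential infimum, the mean and the essential supremum. It is continuous and nondecreasing in $\beta\in[-\infty,\infty]$, and additive over independent sums. For real $\beta$, it orders laws as $\mathbb Eu_\beta(Y)$ does, where $u_\beta(y)=(e^{\beta y}-1)/\beta$ and $u_0(y)=y$.

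We also need the *optimistic EVaR*
$$O_\alpha(Y)=\min\{\mathbb E_Q[y]:\ \mathrm{KL}(Q\,\|\,Y)\le\alpha\},\qquad 0\le\alpha<\infty,$$
and we set $O_\infty=K_{-\infty}$. The map $\alpha\mapsto O_\alpha(Y)$ is convex and nonincreasing. It is continuous on $[0,\infty]$, by Pinsker's inequality at $0$ and by conditioning on a lower tail at $\infty$. The Gibbs variational formula gives
$$K_\beta(Y)=\min_{0\le\alpha<\infty}\big(O_\alpha(Y)+\alpha/|\beta|\big),\qquad-\infty<\beta<0.\tag{2.1}$$

## 3 Memory-Bounded Policy Optimization

### 3.1 Problem Formulation

An objective is a real function $\rho$ on the compactly supported laws on $\mathbb R^d$. The following assumption is in force throughout.

**Assumption 3.1.** If $W\le_{\rm st}Z$ then $\rho(W)\le\rho(Z)$. Moreover, $\rho$ is lower semicontinuous on every $\mathcal P(\Omega)$.

We call $\rho$ *Lipschitz* if, on each cube, $|\rho(X)-\rho(Y)|$ is at most a constant times $\operatorname{ess\,sup}\|X-Y\|_\infty$ for every coupling. We need this property only to obtain rates in the upper bounds.

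The *regret* of $\pi$ is $\rho(X^\pi)-\inf_{\pi'}\rho(X^{\pi'})$, with the infimum over all policies. Let $m_\rho(L,\epsilon)$ be the least $m$ such that every MDP with $\|\ell\|_\infty\le L$ has an $m$-state controller with regret at most $\epsilon$.

Our criteria refer to $\rho$ alone. Let $\Sigma_d$ be the probability simplex in $\mathbb R^d$, and let $B\subset(-\infty,\infty]$. A set of laws $\mathcal C$ *$B$-covers* $Z$ if, for every $\theta\in\Sigma_d$ and $\beta\in B$, some $W\in\mathcal C$ satisfies $K_\beta(\theta\cdot W)\le K_\beta(\theta\cdot Z)$.

**Definition 3.2.** Condition $\mathrm{Cov}(B)$ holds if $\min_{\mathcal C}\rho\le\rho(Z)$ whenever a compact convex set $\mathcal C\subset\mathcal P(\Omega)$ $B$-covers $Z$. We write **(S)** for $\mathrm{Cov}(\{0,\infty\})$ and **(M)** for $\mathrm{Cov}((-\infty,\infty])$.

Convexity refers to mixtures of laws. Note that (S) implies (M). For $d=1$ and a singleton $\mathcal C$, condition (M) says that $\rho$ respects the order defined by all entropic risks, which is studied by Mu et al. (2024).

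### 3.2 Examples of Objectives

**Example 3.1 (General utilities).** Let $\rho(X)=F(\mathbb EX)$ with $F$ continuous and nondecreasing. If $\ell_t$ is the indicator vector of $(s_t,a_t)$, then $\mathbb EX$ is the occupancy measure. Its total mass is fixed, so any Lipschitz function of it can be written with a nondecreasing $F$.

**Example 3.2 (Entropic value-at-risk).** For $0<\alpha<\infty$, the coherent risk measure of Ahmadi-Javid (2012) is $\mathrm{EVaR}_\alpha=\inf_{\beta>0}(K_\beta+\alpha/\beta)$.

**Example 3.3 (An objective that needs randomization).** Take $\rho=O_\alpha$ with $0<\alpha<\infty$, and consider a single decision. One action costs $1$. The other costs $0$ with probability $q\in(0,e^{-\alpha})$ and $N$ otherwise, so its value exceeds $1$ for large $N$. Now play the first action with probability $e^{-\alpha}$. Conditioning on a cost of at most $1$ has divergence at most $\alpha$, so this policy has value below $1$.

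Under an entropic risk, a mixture is never better than both of its components. Hence $O_\alpha$ is not an infimum of nondecreasing functions of entropic risks.

**Example 3.4 (Quantiles and tail means).** Value-at-risk (VaR), defined as a lower quantile, and CVaR satisfy Assumption 3.1 and are Lipschitz. VaR is not weakly continuous.

## 4 Local Utilities and Hard Instances

A differentiable objective behaves near a given law like an expected utility (Machina, 1982). An expected utility makes choices independently of accumulated cost only if it is linear or exponential (Pratt, 1964). To use these facts under Assumption 3.1, we select a law by a penalized variational problem, in the spirit of Borwein and Preiss (1987). We penalize with the Hellinger affinity, which forces the selected law to have enough density to contain a hard instance.

**Lemma 4.1 (Local utility).** *Suppose $\mathrm{Cov}(B)$ fails. Then it fails for a pair $(\mathcal C,Z)$ whose laws all have densities on a cube $\Omega=[-b,b]^d$ with $b\ge3$. Moreover, there are a law $P\in\mathcal P(\Omega)$, a constant $a>0$, a density $w$ on $\Omega$ bounded away from $0$ and $\infty$, and a function $r\ge0$ with $r\,dx\le P$, such that the following hold for $\psi=\sqrt{w/r}\in[0,\infty]$.*

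*(a) If $\int g=0$, $r+g\ge0$ and $\Delta(g):=\int_\Omega\sqrt w\,(\sqrt{r+g}-\sqrt r)>0$, then $\rho(P+g\,dx)\ge\rho(P)+a\Delta(g)$.*

*(b) $\langle\psi,Z\rangle<\langle\psi,W\rangle$ for all $W\in\mathcal C$.*

*(c) After a change on a null set, $\psi$ is coordinatewise nondecreasing on the interior $\Omega^\circ$.*

The proof is in Appendix A. We use $\psi$ to build two tests. In the first, the controller must compare two random numbers that it sees at different times. In the second, it must count time steps.

**Lemma 4.2 (Comparison test).** *In Lemma 4.1, suppose $\infty\in B$. Then at least one of the following holds.*

*(a) There are $c>0$ and an MDP with four states and two actions in which, for every $m$, every $m$-state controller has regret at least $c/m^2$. This remains true if the controller has a free clock.*

*(b) Almost everywhere on $\Omega$, $\psi(x)=\psi_0+\kappa u_\beta(\theta\cdot x)$, where $\kappa>0$, $\theta\in\Sigma_d$ and $\beta\in\mathbb R\setminus B$.*

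**Lemma 4.3 (Clock test).** *Suppose Lemma 4.2(b) holds with $\beta\ne0$. There is $c>0$ such that, for every $m$, some MDP with four states, two actions and costs bounded by $b$ forces regret at least $c(\gamma/2)^{4m}$ on every $m$-state controller.*

Both lemmas are proved in Appendix B.

## 5 Memory Analysis

We first classify objectives in arbitrary dimension, and then give closed forms for scalar costs.

### 5.1 The Case of Vector Costs

**Theorem 5.1 (Memory trichotomy).** *Exactly one of the following cases holds.*

*(i) Condition (S) holds. Then every MDP has an optimal mixture of deterministic stationary policies, so $m_\rho(L,\epsilon)=1$.*

*(ii) Condition (M) holds and (S) fails. Then every MDP has an optimal mixture of deterministic Markov policies. There are $c,L_0>0$ such that, for each $m$, some MDP with costs bounded by $L_0$ forces regret at least $c(\gamma/2)^{4m}$ on all $m$-state controllers. If $\rho$ is Lipschitz and $L\ge L_0$, then*
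$$m_\rho(L,\epsilon)=\Theta(\log(1/\epsilon)).$$

*(iii) Condition (M) fails. Then there are $c>0$ and one MDP in which all $m$-state controllers have regret at least $c/m^2$, for every $m$ and even with a free clock. If $\rho$ is Lipschitz and $L$ is large enough, then*
$$\Omega(\epsilon^{-1/2})\le m_\rho(L,\epsilon)\le O\big(\epsilon^{-d}\log^{d+1}(1/\epsilon)\big).$$

*The hard MDPs have four states and two actions. Implied constants depend only on $\rho,d,\gamma,L$.*

The proof is in Appendix C. Measured in bits, the three requirements are $0$, $\log_2\log(1/\epsilon)+O(1)$ and $\Theta(\log(1/\epsilon))$. In particular, if some fixed number of memory states is exactly optimal in all MDPs, then one state is.

For Lipschitz $\rho$, the lower bounds on $m_\rho$ also hold with finitely supported costs. Indeed, round the costs to a grid of mesh $\delta$. A controller for the rounded MDP can be run in the original one. A policy for the original MDP can be run in the rounded one by resampling the unrounded costs. Regret lower bounds therefore change by $O(\delta)$.

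**Theorem 5.2 (Converse to the occupancy-measure formulation).** *Let $\rho$ be continuous on every $\mathcal P(\Omega)$. The following are equivalent.*

*(a) Every MDP has an optimal stationary randomized policy.*

*(b) For some $m$, every MDP has an optimal $m$-state controller.*

*(c) $\rho(X)=F(\mathbb EX)$ for some function $F$.*

Thus Example 3.1 exhausts the continuous monotone objectives that have stationary solutions. See Appendix D for the proof.

### 5.2 Explicit Form for Scalar Costs

Let $\mathcal F=\{K_\beta:0\le\beta\le\infty\}\cup\{O_\alpha:0<\alpha<\infty\}$.

**Theorem 5.3 (Objectives with randomized Markov solutions).** *For $d=1$, the following are equivalent.*

*(a) Every MDP has an optimal randomized Markov policy.*

*(b) Condition (M) holds.*

*(c) There are nondecreasing functions $g_\phi:\mathbb R\to(-\infty,\infty]$ such that*
$$\rho(X)=\inf_{\phi\in\mathcal F}g_\phi(\phi(X)).\tag{5.1}$$

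*Condition (S) holds if and only if there is such a representation that uses only $K_0$ and $K_\infty$.*

Statement (a) involves no seed. By Example 3.3, the family $O_\alpha$ cannot be removed, even if entropic risks with $\beta<0$ are added.

**Corollary 5.4 (Coherent and quantile-based risks).** *Let $d=1$, and suppose $\rho(\lambda X+y)=\lambda\rho(X)+y$ for all $\lambda>0$ and $y\in\mathbb R$. For every $L>0$:*

| *Objective* | $m_\rho(L,\epsilon)$ |
|---|---|
| *mean, essential supremum* | $1$ |
| $\mathrm{EVaR}_\alpha$ *or* $O_\alpha$, $0<\alpha<\infty$ | $\Theta(\log(1/\epsilon))$ |
| *every other such* $\rho$ | *between* $\Omega(\epsilon^{-1/2})$ *and* $O(\epsilon^{-1}\log^2(1/\epsilon))$ |

Both results are proved in Appendix E. The corollary applies to VaR and to every law-invariant coherent risk measure on $L^\infty[0,1]$. The latter are lower semicontinuous under bounded almost sure convergence (Jouini et al., 2006), which gives Assumption 3.1 by quantile coupling.

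## 6 Conclusions

We showed that the memory needed by a monotone objective grows at one of three rates, corresponding to no memory, a clock, and a record of accumulated cost. Three questions remain open. We have not determined the exponent in the third class. For $d\ge2$ we have an exact criterion for the second class, but no formula like (5.1), and our optimal policies there use the seed. Non-monotone objectives, such as mean-variance criteria, are outside our analysis.

# Supplementary Material

Below, $c$ and $C$ are positive constants that may change between lines. They never depend on $m$, on the controller, or on the mixing weight $\tau$.

We often use the following consequence of lower semicontinuity. If $\rho>\rho_0$ on a compact family of laws, then $\rho>\rho_0$ still holds after a sufficiently small continuous deformation of the family inside a fixed cube.

## A Proof of Lemma 4.1

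**Step 1. Smoothing.** Let $\mathcal C$ $B$-cover $Z$, with $\min_{\mathcal C}\rho>\rho(Z)$. Convolve all these laws with the uniform law on $[-\delta,0]^d$. Covering is preserved by additivity, and $\rho(Z)$ does not increase. For small $\delta$ the strict inequality persists. We may therefore assume that all the laws have uniformly bounded densities on $\Omega=[-b,b]^d$, with $b\ge3$. Put $\rho_0=\rho(Z)$.

Let $\mathcal C_\zeta=(1-\zeta)\mathcal C+\zeta\,\mathrm{Unif}(\Omega)$. Choose $\zeta_0\in(0,1)$ and $a>0$ such that $\rho>\rho_0+a$ on the compact set $\mathcal C'=\bigcup_{0\le\zeta\le\zeta_0}\mathcal C_\zeta$.

**Step 2. The variational problem.** For a finite measure $R$ on $\Omega$ of mass $|R|$ and a law $V$, the Hellinger affinity is
$$A(R,V)=\int\sqrt{dR\,dV}=\inf_{f>0\text{ continuous}}\tfrac12\big(\langle f,R\rangle+\langle1/f,V\rangle\big).$$
It is jointly upper semicontinuous and at most $\sqrt{|R|}$. For two laws, it equals $1$ only if they coincide. By compactness,
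$$\bar A:=\max\{A(R,V):R\in\mathcal P(\Omega),\ \rho(R)\le\rho_0+a,\ V\in\mathcal C'\}<1.$$
Choose $\mu>0$ with $\sqrt\mu<1-\bar A$, and then $\zeta\in(0,\zeta_0]$ with $(1-\zeta)^2(1+\mu)>1$.

Write $P_R=R+(1-|R|)Z$. Over measures $R\ge0$ with $|R|\le1$ and laws $V\in\mathcal C_\zeta$, maximize
$$\Phi(R,V)=A(R,V)-\sqrt{|R|+\mu}-a^{-1}\big(\rho(P_R)-\rho_0\big)_+ .$$
A maximizer $(R,V)$ exists by upper semicontinuity. Let $P=P_R$, let $w$ be the density of $V$, and let $r$ be the density of the absolutely continuous part of $R$. Then $A(R,V)=\int\sqrt{rw}$.

The zero measure has value $-\sqrt\mu$. A measure $R'$ of mass $1$ has value at most $\bar A-1$ if $\rho(R')\le\rho_0+a$, and at most $-1$ otherwise. Both bounds are below $-\sqrt\mu$, so $|R|<1$.

**Step 3. Proof of (a).** Comparing $R$ with $R+g\,dx$ gives
$$a\Delta(g)\le(\rho(P+g\,dx)-\rho_0)_+-(\rho(P)-\rho_0)_+ .$$
If $\Delta(g)>0$, the first positive part is nonzero, and the right side is at most $\rho(P+g\,dx)-\rho(P)$.

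**Step 4. Proof of (b).** Replacing $R$ by $R+sZ$ leaves $P_R$ unchanged and is feasible for small $s>0$. The derivative at $s=0$, computed by monotone convergence, gives
$$\langle\psi,Z\rangle\le(|R|+\mu)^{-1/2}.$$
In particular $R\neq0$.

For $W\in\mathcal C$, move $V$ toward $V'=(1-\zeta)W+\zeta\,\mathrm{Unif}(\Omega)$. Both densities are bounded above and below, so we may differentiate under the integral. This gives
$$(1-\zeta)\langle1/\psi,W\rangle\le\langle1/\psi,V'\rangle\le\langle1/\psi,V\rangle=A(R,V)\le\sqrt{|R|}.$$
By Jensen's inequality, $\langle\psi,W\rangle\ge(1-\zeta)/\sqrt{|R|}$. This exceeds $(|R|+\mu)^{-1/2}$, because $(1-\zeta)^2(|R|+\mu)\ge(1-\zeta)^2(1+\mu)|R|>|R|$.

**Step 5. Proof of (c).** Fix a vector $y\ge0$. Suppose $\psi(x-y)>\psi(x)$ on a set $F\subset\Omega\cap(\Omega+y)$ of positive measure. Then $r>0$ on $F$. Shrink $F$ so that $r$ is bounded below on it and $F\cap(F-y)=\emptyset$.

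For $g=s(1_{F-y}-1_F)$, the ratio $\Delta(g)/s$ tends to $\frac12\int_F(\psi(x-y)-\psi(x))\,dx>0$ as $s\downarrow0$. But $P+g\,dx\le_{\rm st}P$, which contradicts (a).

Hence the average of $\arctan\psi$ over $x+[-\delta,\delta]^d$ is nondecreasing in $x$. Its upper limit as $\delta\downarrow0$ is nondecreasing on $\Omega^\circ$ and equals $\arctan\psi$ almost everywhere. ∎

## B Proofs of Lemmas 4.2 and 4.3

### B.1 Embedding a Test

Let $E$ be the interior of $\{x\in\Omega^\circ:\psi(x)<\infty\}$. By Lemma 4.1(b,c), it is a nonempty open subset of $\Omega^\circ$ that is closed under decreasing coordinates within $\Omega^\circ$. We record three consequences.

- $E$ is connected, since two points are joined through their coordinatewise minimum.
- $\psi$ is bounded on compact subsets of $E$, so $r$ is bounded below on them.
- $r=0$ almost everywhere outside $E$. Indeed, $\psi=\infty$ on $\Omega^\circ\setminus\bar E$, and $\partial E\cap\Omega^\circ$ meets each line of direction $\mathbf 1=(1,\dots,1)$ at most once.

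A *test* is an MDP with no choice at time $0$, together with a reference policy. In our tests, the total cost of every policy has a density $f$ on $\Omega$, bounded uniformly over policies. The density $f_*$ of the reference policy vanishes outside $E$. Finally, $r\ge c$ on the part of $E$ reached by any policy. So $\tau f_*\le r$ for small $\tau>0$.

Form a new MDP by changing the first transition. With probability $\tau$ it runs the test. Otherwise it pays a cost drawn from $(P-\tau f_*\,dx)/(1-\tau)$ and enters an absorbing zero-cost state. The reference policy now has law $P$. Any other policy has law $P+g\,dx$, where $g=\tau(f-f_*)$ and $f$ is its density in the test. By Lemma 4.1(a), its regret is at least $a\Delta(g)$.

Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$,
$$\Delta(g)\ge\frac12\int_E\psi g-C\int_Eg^2+c\int_{\Omega\setminus E}\sqrt g .\tag{B.1}$$

### B.2 Proof of Lemma 4.2

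**Step 1. The test.** Its parameters are a vector $v$, a width $\sigma>0$ and two laws $Y_-,Y_+$. Let $U_1,U_2$ be independent and uniform on $[-\sigma/2,\sigma/2]$. The discounted costs at times $0$ and $1$ are $U_1v$ and $U_2v$. At time $2$ the agent picks a sign, pays a discounted cost with law $Y_-$ or $Y_+$ accordingly, and is absorbed. There is one state for each of these three times. The reference policy picks the sign of $U=U_1+U_2$.

Call any other choice an *error*. Let $e(s)\le1/\sigma$ be the density of $U$ restricted to the error event, and let $\eta=\int e$. We claim that every $m$-state controller satisfies
$$\eta\ge\frac1{4m},\qquad\int|s|\,e(s)\,ds\ge\frac{\sigma\eta^2}4.\tag{B.2}$$

The first bound is a distributional form of the one-way communication bound for Greater-Than (see Kushilevitz and Nisan, 1997). Condition on all the controller's randomness. Its memory after time $0$ partitions the range of $U_1$ into at most $m$ cells. For a cell $I$ of probability $q$, let $F_I(y)=\Pr(U_1\in I,U_1\le y)$. Given $-U_2=y$, the action is constant on $I$, so $I$ contributes error probability at least $\min(F_I(y),q-F_I(y))$. Since $-U_2$ has the same law as $U_1$, integrating over $y\in I$ gives $q^2/4$. Summing over cells gives at least $1/(4m)$.

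The second bound follows from $\Pr(\text{error},|U|>x)\ge\eta-2x/\sigma$ by integrating in $x$. Neither bound is affected by a clock.

**Step 2. The form of $\psi$ on $E$.** Suppose some $\chi\in C_c^\infty(E)$ and index $i$ satisfy
$$\int\chi=0,\qquad\int\psi\chi=0,\qquad\int\psi\,\partial_i\chi\ne0.$$
Scale $\chi$ so that its positive and negative parts are probability densities, and take them as $Y_-$ and $Y_+$ respectively.

The function $\varphi(s)=\int\psi(x)\chi(x-sv)\,dx$ is smooth near $0$ and vanishes at $0$. Choose $v=\pm\mathbf e_i$ so that $\varphi'(0)>0$. For small $\sigma$, all outcomes lie in a compact subset of $E$, and $\operatorname{sgn}(s)\varphi(s)\ge c|s|$ on $[-\sigma,\sigma]$. Here
$$g(x)=\tau\int e(s)\operatorname{sgn}(s)\chi(x-sv)\,ds,\qquad|g|\le C\tau\eta .$$
By (B.1) and (B.2), $\Delta(g)\ge(c\tau-C\tau^2)\eta^2$. A small fixed $\tau$ gives alternative (a).

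We may thus assume that no such $\chi$ exists. Then each functional $\chi\mapsto\int\psi\,\partial_i\chi$ is a linear combination of the other two. That is, $\partial_i\psi=\lambda_i\psi+k_i$ on $E$ in the sense of distributions, for constants $\lambda_i,k_i$. Iterating this identity shows that $\psi$ is smooth, and equality of mixed derivatives gives $\lambda_ik_j=\lambda_jk_i$.

Since $E$ is connected, $\psi$ is affine if $\lambda=0$, and is a constant plus a multiple of $e^{\lambda\cdot x}$ otherwise. By monotonicity,
$$\psi(x)=\psi_0+\kappa u_\beta(\theta\cdot x)\ \text{ on }E,\qquad\kappa\ge0,\ \theta\in\Sigma_d,\ \beta\in\mathbb R.$$
In particular, $\psi$ is bounded and $r$ is bounded below on all of $E$.

If $E=\Omega^\circ$, then covering and Lemma 4.1(b) exclude both $\kappa=0$ and $\beta\in B$. This is alternative (b). From now on, assume $E\ne\Omega^\circ$.

**Step 3. The boundary.** Let $H(x)=\inf\{t:x-t\mathbf 1\in E-\mathbb R^d_+\}$. This function is finite and nondecreasing, and $H(x+t\mathbf 1)=H(x)+t$. It is therefore Lipschitz. Within $\Omega^\circ$ we have $E=\{H<0\}$, with boundary $\Gamma=\{H=0\}\cap\Omega^\circ$.

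The set $\Gamma$ is the image of a nonempty open set $D\subset\mathbf 1^\perp$ under $y\mapsto y-H(y)\mathbf 1$. Give $\Gamma$ the image of Lebesgue measure, which is a point mass when $d=1$. By Rademacher's theorem and the behavior of $H$ along $\mathbf 1$, the gradient $\nabla H$ exists almost everywhere on $\Gamma$ and lies in $\Sigma_d$.

Suppose $\nabla H\cdot v>0$ on a subset of $\Gamma$ of positive measure. For small $\sigma$, there is a subset $F$ of positive measure on which $\nabla H\cdot v\ge c$ and
$$x-sv\in E,\qquad x+sv\in\Omega^\circ\setminus\bar E\qquad(x\in F,\ 0<s\le2\sigma).$$
These conditions make $(x,s)\mapsto x+sv$ injective on $F\times[-\sigma,\sigma]$. In the coordinates $(y,s)$ this map is Lipschitz, with Jacobian $\sqrt d\,\nabla H\cdot v\ge c$. If $Y$ is uniform on $F$, the area formula shows that $Y+Uv$ has a bounded density. We call $Y$ a *$v$-exit law*.

In the next two steps we will have $|g|\le C\tau$ and $\int|g|\le2\tau\eta$. Consequently,
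$$\int g^2\le C\tau^2\eta,\qquad\int_{\Omega\setminus E}\sqrt g\ \ge\ c\tau^{-1/2}\int_{\Omega\setminus E}g.\tag{B.3}$$

**Step 4. The case $\kappa>0$.** Take $v=\mathbf 1$, so that $\nabla H\cdot v=1$, and let $Y$ be a $v$-exit law. Choose bounded densities $Y_1,Y_2$, compactly supported in $E$, with $\langle\psi,Y_1\rangle<\langle\psi,Y_2\rangle$. Let $Y_+=Y_2$, and let $Y_-$ be the mixture $(1-q)Y_1+qY$. For small $q,\sigma>0$, the reference policy stays in $E$, and
$$\mathbb E\psi(Y_++sv)-\mathbb E\psi(Y_-+sv)\ge c\qquad(-\sigma\le s<0).$$

Split $\eta=\eta_-+\eta_+$ according to the sign of $U$. Errors with $U<0$ contribute at least $c\tau\eta_-$ to the first term of (B.1). Errors with $U>0$ contribute at least $-C\tau\eta_+$ to that term, and they put mass $q\tau\eta_+$ outside $E$. By (B.3),
$$\Delta(g)\ge c\tau\eta_-+(c\sqrt\tau-C\tau)\eta_+-C\tau^2\eta .$$
A small fixed $\tau$ gives alternative (a).

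**Step 5. The case $\kappa=0$.** Suppose first that $\nabla H$ is not almost everywhere constant on $\Gamma$. Its essential range contains two distinct points $\theta_1,\theta_2\in\Sigma_d$. They are linearly independent, so some $v$ has $\theta_1\cdot v>0>\theta_2\cdot v$. Let $Y_-$ be a $v$-exit law and $Y_+$ a $(-v)$-exit law. The reference policy stays in $E$, and every error lands outside $E$. Hence $\Delta(g)\ge(c\sqrt\tau-C\tau)\eta$, which gives alternative (a).

It remains to exclude $\nabla H\equiv\theta_1$ on $\Gamma$. The set $\Gamma$ is connected. To see this, apply an increasing homeomorphism $(-b,b)\to\mathbb R$ to each coordinate. Then $E$ becomes a nonempty proper open lower set of $\mathbb R^d$. By the construction in Step 3, its boundary is a continuous graph over all of $\mathbf 1^\perp$.

So $D$ is connected, $H$ is affine on $D$, and $\Gamma$ lies in a hyperplane $\{\theta_1\cdot x=y_0\}$. Each side of this hyperplane in $\Omega^\circ$ is connected and misses $\Gamma$. Moving from a point of $\Gamma$ along $\pm\mathbf 1$ then shows that $E=\Omega^\circ\cap\{\theta_1\cdot x<y_0\}$.

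Since $\langle\psi,Z\rangle<\infty$, the law $Z$ is concentrated on $E$. Covering at $(\theta_1,\infty)$ gives $W\in\mathcal C$ with $\theta_1\cdot W\le y_0$ almost surely. As $W$ has a density, it is also concentrated on $E$. But $\psi$ is constant on $E$, which contradicts Lemma 4.1(b). ∎

### B.3 Proof of Lemma 4.3

Here $E=\Omega^\circ$. Let $k(x)=x^{-1}\log\cosh x$, with $k(0)=0$. This function is smooth, with $k'>0$ and $|k|<1$. Put $y=k(\beta\gamma^{m+3/2})$.

**The test.** At time $0$, pay a cost $V$ uniform on $[-1,1]^d$ and enter a waiting state. At each step the waiting state costs nothing and moves to a decision state with probability $1/2$. The decision time $T$ thus satisfies $\Pr(T=t)=2^{1-t}$ for $t\ge2$. One action costs $\pm\mathbf 1$ with equal probability, and the other costs $y\mathbf 1$. Both lead to absorption. Under any policy, the total cost has density at most $1$ and is supported in $[-2,2]^d\subset E$.

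Given $V$ and $T=t$, the values of $\mathbb E\psi$ under the two actions differ by
$$\frac\kappa\beta e^{\beta\theta\cdot V}\big(e^{xk(x)}-e^{xy}\big),\qquad x=\beta\gamma^t.$$
The reference policy takes the action with the smaller value. This is one action for $2\le t\le m+1$, and the other, *late*, action for $t\ge m+2$. For $2\le t\le m+2$, the difference has absolute value at least $c\gamma^{2m}$.

**The error probability.** Condition on the seed and on $V$. During the wait, the memory is a Markov chain with a fixed $m\times m$ stochastic matrix $M$. The probability of the late action given $T=t$ therefore has the form $q_t=\xi^\top M^{t-2}u$, for fixed vectors $\xi$ and $u$.

The eigenvalues of $M$ lie in the unit disc. So the non-leading coefficients of its characteristic polynomial have absolute sum at most $2^m-1$. By the Cayley–Hamilton theorem,
$$q_{m+2}\le(2^m-1)\max_{2\le t\le m+1}q_t .$$
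Hence either $q_t\ge2^{-m}$ for some $2\le t\le m+1$, or $1-q_{m+2}\ge2^{-m}$. In both cases, with probability at least $2^{-2m-1}$ the controller errs at a time $T\le m+2$.

By (B.1), $\Delta(g)\ge c\tau(\gamma/2)^{2m}-C\tau^2$. Taking $\tau$ to be a small constant multiple of $(\gamma/2)^{2m}$ completes the proof. ∎

## C Proof of Theorem 5.1

**Lower bounds.** If (M) fails, apply Lemmas 4.1 and 4.2 with $B=(-\infty,\infty]$. Alternative (b) is impossible, so (a) holds. If (S) fails, apply them with $B=\{0,\infty\}$. Either alternative (a) holds, which is stronger than required, or Lemma 4.3 applies. The lower bounds on $m_\rho$ follow.

**Optimal policies under (S).** For each $\theta$, some deterministic stationary policy minimizes $\mathbb E[\theta\cdot X]$ over all policies (Puterman, 1994). The same is true for $K_\infty(\theta\cdot X)$. Take a greedy policy for the fixed point of the contraction
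$$V(s)=\min_a\operatorname*{ess\,sup}_{(\ell,s')\sim p(\cdot|s,a)}\big(\theta\cdot\ell+\gamma V(s')\big).$$
By induction on $T$, the essential supremum of $\sum_{t<T}\gamma^t\theta\cdot\ell_t+\gamma^TV(s_T)$ is at least $V(s_0)$ for every policy, with equality for the greedy one.

So the convex hull of the finitely many deterministic stationary laws $\{0,\infty\}$-covers every $X^\pi$. By (S), a minimizer of $\rho$ over this hull is optimal.

**Optimal policies under (M).** Markov policies form a compact set in the product topology, and the deterministic ones form a closed subset. The law of $X^\pi$ is continuous on this set. Indeed, the truncation $X_T^\pi=\sum_{t<T}\gamma^t\ell_t$ involves finitely many action probabilities, and the remainder is $O(\gamma^T)$.

For real $\beta\neq0$, the backward induction
$$V_T=1,\qquad V_t(s)=\min_a\mathbb E\big[e^{\beta\gamma^t\theta\cdot\ell}V_{t+1}(s')\big],$$
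with a maximum in place of the minimum if $\beta<0$, yields a deterministic Markov minimizer of $K_\beta(\theta\cdot X_T)$. A limit point as $T\to\infty$ minimizes $K_\beta(\theta\cdot X)$.

The laws of mixtures of deterministic Markov policies therefore form a compact convex set that $(-\infty,\infty]$-covers every $X^\pi$. By (M), one of these mixtures is optimal.

**Rates.** Let $\rho$ be Lipschitz, and choose $T=O(\log(1/\epsilon))$ with $\gamma^T\le\epsilon$. In case (ii), let the seed select the Markov policy, and follow it with a counter that stops at $T$. This uses $T+1$ states and has regret $O(\epsilon)$.

In case (iii), round each $\gamma^t\ell_t$ with $t<T$ to $(\epsilon/T)\mathbb Z^d$, and let $Y_t$ be the sum of the first $t$ rounded costs. Given an $\epsilon$-optimal policy, draw $a_t$ from that policy's conditional action law given $(t,s_t,Y_t)$. By induction, the law of $(s_t,Y_t)$ is preserved for $t\le T$ (Derman and Strauch, 1966). Under both policies $\|X-Y_T\|_\infty=O(\epsilon)$, so the regret is $O(\epsilon)$. Storing $(t,Y_t)$ up to time $T$ takes $O(T(T/\epsilon)^d)$ states. Rescaling $\epsilon$ completes the proof. ∎

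## D Proof of Theorem 5.2

Statement (a) implies (b) with $m=1$.

Assume (b). Theorem 5.1 gives (S). Let $W$ and $Z$ be laws on $[-b,b]^d$ with equal means. For $0<q<1$, the singleton $\{W\}$ $\{0,\infty\}$-covers the mixture $(1-q)Z+q\delta_{b\mathbf 1}$. By (S) and continuity as $q\downarrow0$, we get $\rho(W)\le\rho(Z)$. Symmetry gives (c).

Assume (c). The occupancy measure $\lambda(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ of any policy solves the flow equations
$$\sum_a\lambda(s,a)=1_{s=s_0}+\gamma\sum_{s',a'}p(s|s',a')\lambda(s',a').$$
Every nonnegative solution is the occupancy measure of the stationary policy $\pi(a|s)\propto\lambda(s,a)$ (Altman, 1999; Zhang et al., 2020, Proposition A.1). Since $\mathbb EX$ is linear in $\lambda$, stationary policies attain every attainable value of $\rho$. One of them is optimal by compactness. ∎

## E Proofs of Theorem 5.3 and Corollary 5.4

In this appendix $d=1$. We fix a law $Z$ and call $W$ *rejected* if $\rho(W)>\rho(Z)$. We use two facts about (M).

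First, it suffices to check covering at real $\beta$. If $W_n\in\mathcal C$ and $K_n(W_n)\le K_n(Z')$ for a law $Z'$, then a limit point $W$ has $K_\beta(W)\le K_\infty(Z')$ for all real $\beta$. Hence $K_\infty(W)\le K_\infty(Z')$.

Second, applying (M) to a singleton shows that
$$W\text{ rejected and }K_\beta(W')\ge K_\beta(W)\text{ for all }\beta\quad\Longrightarrow\quad W'\text{ rejected}.\tag{E.1}$$

The main step extends (M) to a nonconvex family of two-point laws. For $x=(\alpha,t)$ and a level $N$, let
$$D_x=e^{-\alpha}\delta_t+(1-e^{-\alpha})\delta_N .$$

**Lemma E.1.** *Assume (M) and $K_\infty(Z)\le N$. Let $\mathcal D\subset[0,\bar\alpha]\times(-\infty,N-1]$ be compact, convex, and closed under increasing $\alpha$ up to $\bar\alpha$. Suppose that $\mathcal D$ contains a point $x_\infty=(0,t_\infty)$ with $t_\infty<K_\infty(Z)$. Suppose also that for each real $\beta$, some $x_\beta\in\mathcal D$ has $K_\beta(D_{x_\beta})\le K_\beta(Z)$. Then $D_x$ is not rejected for some $x\in\mathcal D$.*

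The lemma is proved in Appendix E.3.

### E.1 Proof of Theorem 5.3

**(a) implies (b).** This follows from Theorem 5.1(iii), since a Markov policy is a one-state controller with a free clock.

**(c) implies (a).** We show that for each $\phi\in\mathcal F$ and each policy $\pi$, some Markov policy has no larger value of $\phi$. Then (5.1), compactness and lower semicontinuity give (a). Appendix C treats $K_\beta$, so let $\phi=O_\alpha$.

Let $P^\pi$ be the law of the first $T$ transitions. Reweight it by a function of $X_T$ to obtain a law $Q$ with $\mathrm{KL}(Q\|P^\pi)\le\alpha$ and $\mathbb E_QX_T=O_\alpha(X_T^\pi)$. Put $\lambda_t(s,a)=Q(s_t=s,a_t=a)$. Let $q_t(\cdot|s,a)$ be the $Q$-law of $(\ell_t,s_{t+1})$ given $(s_t,a_t)=(s,a)$. The chain rule and convexity of relative entropy give
$$\sum_{t<T}\sum_{s,a}\lambda_t(s,a)\,\mathrm{KL}\big(q_t(\cdot|s,a)\,\|\,p(\cdot|s,a)\big)\le\alpha.\tag{E.2}$$

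Define $\pi'_t(a|s)\propto\lambda_t(s,a)$, and let $Q'$ be generated by $\pi'$ and the kernels $q_t$. By induction, $Q'$ has the same marginals $\lambda_t$, so $\mathbb E_{Q'}X_T=\mathbb E_QX_T$. Also, $\mathrm{KL}(Q'\|P^{\pi'})$ equals the left side of (E.2). By data processing, $O_\alpha(X_T^{\pi'})\le O_\alpha(X_T^\pi)$.

The functional $O_\alpha$ is Lipschitz, and it is lower semicontinuous because relative entropy is jointly so. A limit point of these policies as $T\to\infty$ is therefore the required Markov policy.

**(b) implies (c).** We claim that for each $Z$, some $\phi\in\mathcal F$ satisfies
$$\phi(W)\le\phi(Z)\ \Longrightarrow\ \rho(W)\le\rho(Z)\qquad\text{for all }W.\tag{E.3}$$
Given the claim, (5.1) holds with $g_\phi(y)=\sup\{\rho(W):\phi(W)\le y\}$, and the infimum is attained. If $Z$ is a point mass, $K_\infty$ satisfies (E.3) by monotonicity. Suppose that $Z$ is not a point mass and that the claim fails.

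*Step 1. A uniform margin.* For each $\phi\in\mathcal F$, some rejected $W$ has $\phi(W)\le\phi(Z)$. A small downward shift of $W$ makes the inequality strict. We can also obtain a strict inequality for $O_\infty$, by adding a small low atom to any rejected law.

The family $\mathcal F\cup\{O_\infty\}$ is a compact arc, joined at $O_0=K_0$, along which $\phi(W)$ is continuous. A finite subcover gives $\delta>0$ such that
$$\text{for each }\phi\in\mathcal F\text{, some rejected }W\text{ has }\phi(W)\le\phi(Z)-2\delta.\tag{E.4}$$

*Step 2. A covering family.* Choose nonzero points $-\infty=\beta_0<\dots<\beta_n=\infty$ with $K_{\beta_j}(Z)-K_{\beta_{j-1}}(Z)\le\delta/2$. For $1\le j\le n$, define
$$x_j=\begin{cases}(\alpha_j,\ O_{\alpha_j}(Z)-\delta),&\beta_j<0,\\ (e^{-\beta_jN}/N,\ K_{\beta_j}(Z)-\delta),&0<\beta_j<\infty,\\ (0,\ K_\infty(Z)-\delta),&j=n.\end{cases}$$
Here $\alpha_j$ attains (2.1) for $Z$ and $\beta_j$. It is positive because $Z$ is not a point mass.

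In all three cases, $\limsup_{N\to\infty}K_{\beta_j}(D_{x_j})\le K_{\beta_j}(Z)-\delta$. By monotonicity in $\beta$, for large $N$ we have $K_\beta(D_{x_j})\le K_\beta(Z)$ on $[\beta_{j-1},\beta_j]$.

*Step 3. For large $N$, every $D_x$ with $x\in\operatorname{conv}\{x_j\}$ is rejected.* Otherwise, take counterexamples $x^N$ with $N\to\infty$. Pass to a subsequence on which their convex weights converge to $(q_j)$, so that $x^N\to(\alpha,t)$. Let $i$ be the least index with $q_i>0$.

Suppose $\beta_i<0$. Then $\alpha>0$. The limit of each $x_j$ lies in the convex set $\{(\alpha',t'):t'\ge O_{\alpha'}(Z)-\delta\}$, and hence so does $(\alpha,t)$. By (E.4), some rejected $W$ has $O_\alpha(W)\le t-\delta$. For $-\infty\le\beta<0$, by (2.1),
$$K_\beta(D_{x^N})\to t+\alpha/|\beta|\ge K_\beta(W)+\delta .$$
For $\beta\ge0$, we have $K_\beta(D_{x^N})\to\infty$.

Suppose $\beta_i>0$. Then $t\ge K_{\beta_i}(Z)-\delta$, so some rejected $W$ has $K_{\beta_i}(W)\le t-\delta$. For $\beta\le\beta_i$, we get $\liminf K_\beta(D_{x^N})\ge t\ge K_\beta(W)+\delta$. For $\beta>\beta_i$, the mass at $N$ is at least $ce^{-\beta_iN}/N$, so $K_\beta(D_{x^N})\to\infty$.

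In both cases, $\liminf K_\beta(D_{x^N})\ge K_\beta(W)+\delta$ for all $\beta\in[-\infty,\infty]$. Apply this on a finite grid along which $K_\beta(W)$ increases in steps of at most $\delta/2$. For large $N$, monotonicity in $\beta$ gives $K_\beta(D_{x^N})\ge K_\beta(W)$ for all $\beta$ simultaneously. By (E.1), $D_{x^N}$ is rejected, a contradiction.

*Step 4. Conclusion.* Fix a large $N$, and let $\bar\alpha$ be the largest first coordinate of the $x_j$. Enlarge $\operatorname{conv}\{x_j\}$ by allowing $\alpha$ to increase up to $\bar\alpha$. All the corresponding laws are rejected, by Step 3 and monotonicity. By Step 2, this contradicts Lemma E.1. Thus (E.3) holds.

**The statement about (S).** If (5.1) uses only $K_0$ and $K_\infty$, then a deterministic stationary policy is optimal by Appendix C, and Theorem 5.1 gives (S).

Conversely, assume (S), and suppose that neither statistic satisfies (E.3). There are rejected laws $W_0,W_\infty$ with $K_0(W_0)\le K_0(Z)$ and $K_\infty(W_\infty)\le K_\infty(Z)$. Put $y=\max(K_0(Z),K_\infty(W_\infty))$. The point mass $\delta_y$ is rejected by monotonicity. Every other mixture of $\delta_y$ and $W_0$ has mean and essential supremum at least those of $W_0$, so it is rejected by (S). But this segment $\{0,\infty\}$-covers $Z$, which contradicts (S). ∎

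### E.2 Proof of Corollary 5.4

Monotonicity and translation equivariance make $\rho$ Lipschitz. Scaling reduces any $L>0$ to a large one. By Theorem 5.1, it remains to identify the objectives that satisfy (M) and (S).

Under (M), the functions constructed above are $g_\phi(y)=y+c_\phi$, where
$$c_\phi=\sup_W(\rho(W)-\phi(W))\in[0,\infty].$$
Scaling $W$ shows that $c_{O_\alpha}\in\{0,\infty\}$ for $0\le\alpha<\infty$. It also shows that $c_{K_\beta}=c_{K_1}/\beta$ for $0<\beta<\infty$. Monotonicity gives $c_{K_\infty}=0$.

Suppose some $c_{O_\alpha}$ is zero. Since $O_\alpha\le K_\beta$ for $\beta\ge0$, we get $\rho=\min\{O_\alpha:c_{O_\alpha}=0\}$. The minimum is attained at the uniform law, for which $O_\alpha$ is strictly decreasing in $\alpha$. So the set of such $\alpha$ has a largest element, and $\rho=O_\alpha$ for some $0\le\alpha<\infty$.

Otherwise, $\rho=\min\{K_\infty,\inf_{0<\beta<\infty}(K_\beta+c_{K_1}/\beta)\}$. This is the mean, an EVaR or the essential supremum.

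Conversely, all these objectives have the form (5.1). The same calculation with only $K_0$ and $K_\infty$ shows that (S) holds exactly for the mean and the essential supremum. ∎

### E.3 Proof of Lemma E.1

Suppose that every $D_x$ with $x\in\mathcal D$ is rejected. We deform this family toward $Z$, and apply (M) just before the first member stops being rejected.

**Step 1. A linear transform.** Choose $b$ so that $Z$ and all $D_x$ are supported in $[-b+1,N]$. Define
$$I_\beta(t)=\frac{\int_t^Ne^{\beta y}\,dy}{\int_{-b}^Ne^{\beta y}\,dy},\qquad J_\beta(W)=\langle I_\beta,W\rangle,\qquad j_\beta(x)=J_\beta(D_x)=e^{-\alpha}I_\beta(t).$$
On laws supported in $[-b,N]$, the functional $J_\beta$ takes values in $[0,1]$ and reverses the order given by $K_\beta$. Also $J_\beta(\delta_{-b})=1$. Direct calculation gives the following.

1. $j_\beta$ is log-concave.
2. For $\beta\ge0$, $I_\beta$ is concave. For $\beta<0$ and $t\ge-b+1$, we have $I_\beta''(t)\le\beta^2/(e^{|\beta|}-1)\le2$.
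3. If $\beta<0$ and $W$ is supported in $[-b+1,N]$, then $J_\beta(W)\le e^\beta$ and $1-J_\beta(W)\ge1/(N+b)$.
4. For each $\Lambda>0$ there is $c_\Lambda>0$ such that $j_\beta\ge c_\Lambda$ on $\mathcal D$ for all $\beta\ge-\Lambda$.

**Step 2. The deformation.** Choose $p_0\in(0,1)$ so that $p_0\delta_{-b}+(1-p_0)D_x$ is rejected for all $x\in\mathcal D$. For $s\in[0,1]$, set $p_s=p_0(1-s/2)$ and
$$P_{s,x}=p_s\delta_{-b}+(1-p_s)\big[(1-s)D_x+sZ\big].$$
If $1-s\le\frac{p_0}2\Pr(Z>t_\infty)$, a comparison of tails gives $P_{s,x_\infty}\le_{\rm st}Z$. Hence there is a least $s_*\in(0,1)$ for which some $P_{s_*,x_*}$ is not rejected.

Put $\kappa=p_0/(4(N+b))$, and choose $\Lambda>0$ with $e^{-\Lambda}\le\kappa$. For small $h>0$, let
$$s=s_*-h,\qquad p'=p_{s_*-h/2},\qquad\zeta=\frac h{c_\Lambda(1-s_*)},\qquad\mathcal D'=(1-\zeta)x_*+\zeta\mathcal D .$$
Let $\mathcal C$ be the compact convex set of laws
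$$W_\xi=p'\delta_{-b}+(1-p')\Big[(1-s)\int D_x\,\xi(dx)+sZ\Big],$$
where $\xi$ ranges over probability measures on $\mathcal D'$. Note that $p_s-p'=p'-p_{s_*}=p_0h/4$.

**Step 3. Every member of $\mathcal C$ is rejected.** Put $q=\int e^{-\alpha}d\xi$ and $d\tilde\xi=q^{-1}e^{-\alpha}d\xi$. The barycenter $(\tilde\alpha,\tilde t)$ of $\tilde\xi$ lies in $\mathcal D$. By Jensen's inequality,
$$\tilde\alpha\le\log\int e^\alpha d\tilde\xi=-\log q\le\bar\alpha .$$
So $\bar x=(-\log q,\tilde t)$ lies in $\mathcal D$.

With $J'=(1-s)j_\beta(\bar x)+sJ_\beta(Z)$, we have
$$J_\beta(P_{s,\bar x})-J_\beta(W_\xi)=\frac{p_0h}4(1-J')+(1-p')(1-s)\,q\Big(I_\beta(\tilde t)-\int I_\beta(t)\,d\tilde\xi\Big).$$
For $\beta\ge0$, both terms are nonnegative. For $\beta<0$, properties 2 and 3 bound the sum below by $\kappa h-(\zeta\operatorname{diam}\mathcal D)^2$. This is nonnegative for small $h$, uniformly in $\beta$ and $\xi$.

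Since $s<s_*$, the law $P_{s,\bar x}$ is rejected. By (E.1), so is $W_\xi$.

**Step 4. $\mathcal C$ covers $P_{s_*,x_*}$.** Fix a real $\beta$, and put $J''=(1-s_*)j_\beta(x_*)+s_*J_\beta(Z)$. For $x'\in\mathcal D'$,
$$J_\beta(W_{\delta_{x'}})-J_\beta(P_{s_*,x_*})=\frac{p_0h}4(1-J'')+(1-p')\Big[(1-s)\big(j_\beta(x')-j_\beta(x_*)\big)-h\big(J_\beta(Z)-j_\beta(x_*)\big)\Big].$$
We need a choice of $x'$ that makes this nonnegative.

If $J_\beta(Z)\le j_\beta(x_*)$, take $x'=x_*$. If $\beta<-\Lambda$, the same choice gives at least $\kappa h-he^{-\Lambda}\ge0$, by property 3.

In the remaining case, take $x'=(1-\zeta)x_*+\zeta x_\beta$. We have $j_\beta(x_\beta)\ge J_\beta(Z)$ and $J_\beta(Z)\le1$. Properties 1 and 4 then give
$$j_\beta(x')-j_\beta(x_*)\ge\zeta\,j_\beta(x_*)\log\frac{J_\beta(Z)}{j_\beta(x_*)}\ge\zeta c_\Lambda\big(J_\beta(Z)-j_\beta(x_*)\big).$$
Since $(1-s)\zeta c_\Lambda\ge h$, the bracket is nonnegative.

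By (M), some $W\in\mathcal C$ has $\rho(W)\le\rho(P_{s_*,x_*})\le\rho(Z)$. This contradicts Step 3. ∎
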